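# Online kernel learning with a constant number of support vectors: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zhang, Jin, Weng and Zhang studied regularized stochastic gradient descent on the span of $M$ support vectors sampled from $T$ training instances. Their main theorem gives an $O(\log T/T)$ rate when $M$ is at least of order $\log^2T$ and satisfies a spectral condition. We give a short proof whose only probabilistic tool is Hoeffding's inequality for independent vectors. The proof also shows that the spectral condition can be dropped, and that at a fixed confidence level $M$ need not grow with $T$.

*Keywords:* Online learning, Kernel machine, Nyström, Sample complexity

## 1. Introduction

The Nyström method makes online kernel learning affordable by confining the classifier to the span of a few sampled instances. According to the main theorem of Lin et al. [1], this restriction preserves the $O(\log T/T)$ rate of regularized learning when the loss is smooth.

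The proof in [1] splits the cumulative excess risk into five terms. It applies a Freedman-type martingale inequality twice and Bernstein's inequality once. It also imports a Nyström error bound from compressive sensing, which rests on inequalities of Rudelson and Talagrand.

We replace this argument by two lemmas about the minimizer $f_\lambda$ of the regularized risk. The theorem compares the learner with a different function, the minimizer $f_*$ of the unregularized risk. Strong convexity therefore leaves a margin of $\frac\lambda2\|f_*-f_\lambda\|^2$.

- The function $f_\lambda$ is the mean of a random multiple of $\kappa(\boldsymbol x,\cdot)$ of size $O(\|f_*-f_\lambda\|)$. Its distance from the Nyström subspace is thus $O(\|f_*-f_\lambda\|/\sqrt M)$, and the margin absorbs this error.
- Subtracting from each iterate the sum of the *future* gradient steps at $f_\lambda$ cancels the noise in the update. A deterministic induction then shows that the iterates approach $f_\lambda$, up to a multiple of that distance.

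The second step also removes a difficulty in the original argument. Because the support vectors come from the whole training sequence, an iterate can depend on later examples. The terms treated as martingale differences in [1] then need not be martingale differences. Our induction runs on each sample path and is unaffected.

Section 2 reviews related work, Section 3 states the results, and Section 4 concludes. Appendix A contains the entire proof. Appendix B discusses the hidden constant and is not needed for the proof.

## 2. Related work

### 2.1. Kernel learning

*Martingale analyses:* High-probability rates for strongly convex online learning usually come from Freedman-type inequalities [2–4], which require each iterate to be determined by the past. Zhu et al. [5] obtain a simpler analysis by changing the algorithm to use batches.

*Pathwise analyses:* Correcting an iterate by a weighted sum of future noise is the classical perturbed-state device of stochastic approximation [6]. Pathwise rates for linear recursions appear in [7]. Applying vector concentration only to gradients at $f_\lambda$ is familiar from the stability analysis of batch kernel machines [8]. Lemma 2 combines these two ideas.

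### 2.2. Nyström method

The spectral bound used in [1] appears in Jin et al. [9, Section 3.2] and builds on Candès and Romberg [10]. Lemma 1 uses instead Maurey's empirical method [11], which approximates a mean by a sample average. That method is also applied to Nyström subspaces in [9, Section 3.1]. Our contribution here is the choice of random vector. The idea of paying for the projection error with strong convexity, using the stationarity of $f_*$, is already in [1].

Later work treats the square loss [12,13], batch learning with convex losses [14], and regret bounds of order $\sqrt T$ [15]. We know of no other proof of the theorem of [1]. A natural route through the literature would project $f_*$ onto the subspace, control the residual by operator concentration as in [12], and then invoke [3]. That route needs both an operator inequality and a martingale inequality, and it leaves the dependence on later examples unresolved.

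## 3. Online kernel learning with Nyström method

### 3.1. Background and notation

We work in the setting of [1]. The kernel $\kappa$ is measurable with $|\kappa|\le1$. Its reproducing kernel Hilbert space $\mathcal H$, separable as usual, has norm $\|\cdot\|$. The examples $(\boldsymbol x_t,y_t)$, $1\le t\le T$, are i.i.d., and $T\ge2$. The loss $\ell(y,z)$ is convex in $z$, and its derivative $\ell'$ in $z$ is $\beta$-Lipschitz and bounded by $G$ in absolute value. For $\lambda>0$ put

$$\ell_t(f)=\ell(y_t,f(\boldsymbol x_t)),\qquad \mathcal L_t(f)=\tfrac\lambda2\|f\|^2+\ell_t(f),\qquad \bar\ell=\mathrm E\,\ell_t,\qquad \mathcal L=\mathrm E\,\mathcal L_t .$$

As in [1], $f_*\in\mathcal H$ is a minimizer of $\bar\ell$, assumed to exist. We also write

$$f_\lambda=\arg\min_{f\in\mathcal H}\mathcal L(f),\qquad Q=1+\beta/\lambda,\qquad R=G/\lambda .$$

The gradient $\nabla\ell_t(f)=\ell'(y_t,f(\boldsymbol x_t))\kappa(\boldsymbol x_t,\cdot)$ has norm at most $G$, is $\beta$-Lipschitz in $f$, and has mean $\nabla\bar\ell(f)$. Hence $\mathcal L_t$ and $\mathcal L$ are $\lambda$-strongly convex and $\lambda Q$-smooth. Optimality gives

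$$\nabla\bar\ell(f_*)=0,\qquad \nabla\bar\ell(f_\lambda)=-\lambda f_\lambda,\qquad \|f_\lambda\|\le R. \tag{1}$$

Bounding $\mathcal L(f)-\mathcal L(f_\lambda)$ above by smoothness, and $\mathcal L(f_*)-\mathcal L(f_\lambda)$ below by strong convexity, gives

$$\mathcal L(f)-\mathcal L(f_*)\le \frac{\lambda Q}2\|f-f_\lambda\|^2-\frac\lambda2\|f_*-f_\lambda\|^2\qquad(f\in\mathcal H). \tag{2}$$

### 3.2. The Nyström method

Let $I\subseteq\{1,\dots,T\}$ be a set of $M\ge1$ indices chosen independently of the data. This covers both options in [1]: a uniformly random subset, and the first $M$ indices. The support vectors are $V=\{\boldsymbol x_i:i\in I\}$. Let $P$ be the orthogonal projection onto $\mathcal H_V=\operatorname{span}\{\kappa(\boldsymbol x_i,\cdot):i\in I\}$. The subspace enters our analysis only through

$$\rho=\|f_\lambda-Pf_\lambda\| .$$

### 3.3. Online regularized kernel learning with Nyström method

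**Algorithm 1** ([1]). Fix $c>1$, by default $c=3$. Starting from $f_1=0$, set

$$f_{t+1}=f_t-\eta_tP\nabla\mathcal L_t(f_t),\qquad \eta_t=\frac c{\lambda t},$$

and return $\widehat f_T=\frac1T\sum_{t=1}^Tf_t$.

We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ depending only on $c$. The main theorem of [1], with its confidence level written out, is as follows.

**Theorem 1.** *Let $K=[\kappa(\boldsymbol x_i,\boldsymbol x_j)]_{i,j\le T}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_T$ and orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_T$. Put $\mu=T\max_{i,j}u_{i,j}^2$ and $\widehat\lambda_r=\sum_{i>r}\lambda_i$. Let $r\ge\max\{C_{ab}\log(3T^3),\,4\log T/\gamma\}$, where $C_{ab},\gamma>0$ are the universal constants of [1,9]. Outside an event of probability at most $2T^{-3}$, the condition*

$$M\ge\max\Big\{\frac{96\beta\mu^2r\widehat\lambda_r}{\lambda},\ 16\mu^2\Big(\frac{\log T}\gamma\Big)^2,\ \mu^2C_{ab}^2\log^2(3T^3),\ 4\mu^2C_{ab}\log(3T^3)\frac{\log T}\gamma\Big\} \tag{3}$$

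*implies*

$$\mathcal L(\widehat f_T)-\mathcal L(f_*)\le O(\log T/T).$$

Our implied constant depends only on $c,\lambda,\beta,G$. It is uniform over the kernel, the distribution, $f_*$, $r$ and $M$. We deduce Theorem 1 from a statement in which the kernel matrix does not appear.

**Theorem 2.** *There is a constant $C_1$, depending only on $c$, with the following property. If $0<\delta<1$ and $M\ge C_1(Q\beta/\lambda)^2\log(e/\delta)$, then with probability at least $1-2\delta$,*

$$\mathcal L(\widehat f_T)-\mathcal L(f_*)\lesssim\frac{Q^2G^2}{\lambda}\cdot\frac{\log(eT/\delta)}{T}.$$

Both theorems are proved in Appendix A.

Lin et al. asked whether $\log^2T$ support vectors can be reduced to $\log T$. By Theorem 2, $O(\log T)$ suffice at confidence $1-2T^{-3}$, and a constant number suffice at fixed confidence.

The statement in [1] leaves its constant unspecified. The calculation there suggests a leading factor $G^2/\lambda$, plus a term involving $\|f_*\|$. The factor in Theorem 2 is larger by $Q^2$ and does not involve $\|f_*\|$.

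## 4. Conclusion

The theorem of Lin et al. follows from two applications of Hoeffding's inequality and one scalar induction. The proof also explains why so few support vectors suffice: the squared projection error of $f_\lambda$ is a small multiple of the margin by which $f_\lambda$ beats the benchmark $f_*$. We have not tried to optimize the powers of $Q$.

## Appendix A. Proof of Theorem 1

We use Hoeffding's inequality in the following form. If $X_1,\dots,X_n\in\mathcal H$ are independent and $\|X_i\|\le b_i$, then with probability at least $1-\delta$,

$$\Big\|\sum_i(X_i-\mathrm EX_i)\Big\|^2\le3\log(e/\delta)\sum_ib_i^2. \tag{A.1}$$

Indeed, put $b^2=\sum_i b_i^2$. The norm $Z$ on the left has $\mathrm EZ^2\le b^2$ and changes by at most $2b_i$ when $X_i$ is replaced. The bounded differences inequality [16] gives $\Pr(Z>b+u)\le e^{-u^2/(2b^2)}$. Take $u=b\sqrt{2\log(1/\delta)}$ and use $(1+\sqrt{2x})^2\le3(1+x)$.

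The first lemma bounds the projection error.

**Lemma 1.** *With probability at least $1-\delta$,*

$$\rho^2\le\frac{3\beta^2\log(e/\delta)}{\lambda^2M}\,\|f_*-f_\lambda\|^2 .$$

**Proof.** Condition on $I$. The vectors $X_i=\nabla\ell_i(f_*)-\nabla\ell_i(f_\lambda)$, $i\in I$, are independent and have norm at most $\beta\|f_*-f_\lambda\|$. By (1), their mean is $\lambda f_\lambda$. They lie in $\mathcal H_V$, so $\lambda\rho\le\|\lambda f_\lambda-\frac1M\sum_{i\in I}X_i\|$. Now apply (A.1). □

The second lemma follows the iterates. Note first that $\|f_{t+1}\|\le|1-c/t|\,\|f_t\|+(c/t)R$. For $t\ge c$ the right side is at most $\max\{\|f_t\|,R\}$, and there are fewer than $c$ earlier steps. With (1), this gives

$$\|f_t-f_\lambda\|\lesssim R\qquad\text{for all }t. \tag{A.2}$$

**Lemma 2.** *Let $\Lambda=\log(eT/\delta)$. With probability at least $1-\delta$,*

$$\|f_t-f_\lambda\|^2\lesssim Q\Big(\rho^2+\frac{R^2\Lambda}t\Big)\qquad\text{for all }t\le T.$$

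**Proof.** Define

$$w_t=\sum_{s=t}^T\eta_s\nabla\mathcal L_s(f_\lambda),\qquad g_t=P(f_\lambda+w_t).$$

The summands of $w_t$ are independent, have mean zero, and have norm at most $2cR/s$. Since $\sum_{s\ge t}s^{-2}\le2/t$, (A.1) and a union bound show that with probability at least $1-\delta$,

$$\|g_t-f_\lambda\|^2=\rho^2+\|Pw_t\|^2\le\rho^2+\|w_t\|^2\le\rho^2+\frac{24c^2R^2\Lambda}t\qquad(t\le T). \tag{A.3}$$

The rest of the argument is deterministic. Put $D_t=\nabla\mathcal L_t(f_t)-\nabla\mathcal L_t(f_\lambda)$. By (A.2), $\|D_t\|\le\lambda\|f_t-f_\lambda\|+2G\lesssim G$. By construction,

$$f_{t+1}-g_{t+1}=f_t-g_t-\eta_tPD_t\qquad(t<T). \tag{A.4}$$

Strong convexity of $\mathcal L_t$ gives the first inequality below. Convexity and smoothness, both applied at $f_\lambda$, give the second:

$$\begin{aligned}
\langle\nabla\mathcal L_t(f_t),f_t-g_t\rangle&\ge\mathcal L_t(f_t)-\mathcal L_t(g_t)+\tfrac\lambda2\|f_t-g_t\|^2,\\
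\langle\nabla\mathcal L_t(f_\lambda),f_t-g_t\rangle&\le\mathcal L_t(f_t)-\mathcal L_t(g_t)+\tfrac{\lambda Q}2\|g_t-f_\lambda\|^2.
\end{aligned}$$

Their difference bounds $\langle D_t,f_t-g_t\rangle$ from below. This inner product equals $\langle PD_t,f_t-g_t\rangle$, because $f_t-g_t\in\mathcal H_V$. Write $d_t=\|f_t-g_t\|^2$. Squaring (A.4) and using (A.3), we get

$$d_{t+1}\le\Big(1-\frac ct\Big)d_t+\frac{cQ}t\|g_t-f_\lambda\|^2+\eta_t^2\|D_t\|^2\le\Big(1-\frac ct\Big)d_t+\frac At+\frac B{t^2},$$

where $A=cQ\rho^2$ and $B\lesssim QR^2\Lambda$ do not depend on $t$.

We claim that $d_{t+1}\le A+B'/t$, where $B'=cB/(c-1)$. For $t\le c$ this is immediate, since $1-c/t\le0$. For $t>c$, induction gives

$$d_{t+1}\le\Big(1-\frac ct\Big)\Big(A+\frac{B'}{t-1}\Big)+\frac At+\frac B{t^2}\le A+\frac{B'}t-\frac{(c-1)B'}{t(t-1)}+\frac B{t^2}\le A+\frac{B'}t .$$

The claim and (A.3) prove the lemma for $t\ge2$. The case $t=1$ is (A.2). □

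**Proof of Theorem 2.** On the event of Lemma 2, the triangle inequality and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ give $\|\widehat f_T-f_\lambda\|\lesssim\sqrt Q\,(\rho+R\sqrt{\Lambda/T})$. By (2), there is a constant $C_0$, depending only on $c$, such that

$$\mathcal L(\widehat f_T)-\mathcal L(f_*)\le C_0\lambda Q^2\Big(\rho^2+\frac{R^2\Lambda}T\Big)-\frac\lambda2\|f_*-f_\lambda\|^2. \tag{A.5}$$

Take $C_1=6C_0$. On the event of Lemma 1 we then have $C_0Q^2\rho^2\le\frac12\|f_*-f_\lambda\|^2$. The right side of (A.5) is therefore at most $C_0Q^2G^2\Lambda/(\lambda T)$. □

**Proof of Theorem 1.** The eigenvectors have unit length, so $\mu\ge1$, and (3) forces $M\ge16(\log T/\gamma)^2$. This is at least $C_1(Q\beta/\lambda)^2\log(eT^3)$ once $T\ge T_0$, where $T_0$ depends only on $c$ and $Q$. For such $T$, apply Theorem 2 with $\delta=T^{-3}$. For $2\le T<T_0$, (2) and (A.2) give $\mathcal L(\widehat f_T)-\mathcal L(f_*)\lesssim QG^2/\lambda$, which the implied constant absorbs. □

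## Appendix B. The dependence on the regularization parameter

The threshold $T_0$ makes the constant in Theorem 1 superpolynomial in $1/\lambda$. No proof of the theorem as stated can avoid this.

**Example.** Let $T$ be a large power of two and let $r=T$, so that $\widehat\lambda_r=0$. Let $M=\Theta(\log^2T)$ be the least integer satisfying (3) with $\mu=1$. Put $\varepsilon=M^{-2}$ and $\lambda=M^{-3}$. Take $x$ uniform on $\{1,\dots,T^5\}$, $y=1$, and

$$\kappa(x,x')=\varepsilon+(1-\varepsilon)\mathbf 1[x=x'],\qquad \ell(y,z)=\sqrt{1+(z-y)^2}-1 .$$

Here $\beta=G=1$. With probability at least $1-T^{-3}$ the instances are distinct. Then $K$ has a Hadamard eigenbasis, for which $\mu=1$, and (3) holds.

The minimizer $f_*\equiv1$ has $\|f_*\|^2\le1/\varepsilon$, so $\mathcal L(f_*)\le1/(2M)$. Any $f=\sum_{i\in I}\alpha_i\kappa(x_i,\cdot)$ equals $s=\varepsilon\sum_i\alpha_i$ outside $V$, and $\|f\|^2\ge(\sum_i\alpha_i)^2/M=s^2/\lambda$. Hence $\mathcal L(f)\ge\frac12s^2+\frac12\ell(1,s)\ge\frac1{20}$. The excess risk thus stays bounded away from zero, although $1/\lambda=O(\log^6T)$.

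The example exploits the freedom to take $r$ large. In [9], the Nyström bound quoted by [1] carries a further hypothesis, which in our notation reads

$$M\ge C_{ab}\,\mu r\log(3T^3). \tag{B.1}$$

Condition (3) implies (B.1) when $r$ equals its stated lower bound. Under (B.1), inequality (A.5) yields a polynomial constant for every $T$.

**Proposition 1.** *In Theorem 1, let $I$ be uniformly random and $r\le T$. Outside an event of probability at most $3T^{-3}$, conditions (3) and (B.1) imply*

$$\mathcal L(\widehat f_T)-\mathcal L(f_*)\lesssim\frac{Q^2G^2}{\lambda}\cdot\frac{Q^3+\log T}{T}.$$

**Proof.** Take $\delta=T^{-3}$. By Theorem 2 we may assume $M<C_1(Q\beta/\lambda)^2\log(eT^3)$. The first term of (3) and the lower bound on $r$ then give $\mu\widehat\lambda_r\lesssim Q^3$. By (A.5), it suffices to show that $\rho^2\lesssim R^2(\mu\widehat\lambda_r+\log T)/T$.

Put $a_t=-\ell'(y_t,f_\lambda(\boldsymbol x_t))/(\lambda T)$, so that $|a_t|\le R/T$. By (1) and (A.1), with probability at least $1-\delta$,

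$$\Big\|f_\lambda-\sum_ta_t\kappa(\boldsymbol x_t,\cdot)\Big\|^2\lesssim\frac{R^2\log T}T .$$

Let $U=(\mathbf u_1,\dots,\mathbf u_r)$, and let $U_I$ consist of its rows indexed by $I$. We apply [10, Theorem 1.2] conditionally on the data; $C_{ab}$ is by definition the larger of its two constants. Under (B.1), that theorem says that with probability at least $1-\delta$, all eigenvalues of $U_I^\top U_I$ lie in $[\frac M{2T},\frac{3M}{2T}]$.

Following [9], let $\alpha\in\mathbb R^T$ equal $U_I(U_I^\top U_I)^{-1}U^\top a$ on $I$ and vanish elsewhere. Then $\|\alpha\|_1^2\le M\|\alpha\|_2^2\le2T\|a\|_2^2\le2R^2$. So $v=a-\alpha$ satisfies $U^\top v=0$ and $\|v\|_1^2\le6R^2$, and therefore

$$\Big\|\sum_tv_t\kappa(\boldsymbol x_t,\cdot)\Big\|^2=\sum_{j>r}\lambda_j(\mathbf u_j^\top v)^2\le\frac{6R^2\mu\widehat\lambda_r}T .$$

Since $\sum_t\alpha_t\kappa(\boldsymbol x_t,\cdot)\in\mathcal H_V$, the last two displays give the required bound on $\rho$. □
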